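# Optimal Convergence Rates for Black-Box Decomposition under Kashin's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kashin-decomposition quantizers split a unit vector in $\mathbb R^N$ into two parts, one with small entries and one with small entries after an orthogonal transform $P$. From the inequality $\max(\|x\|_1,\|Px\|_1)\ge\sqrt{\alpha N}\,\|x\|_2$, Cherniuk, Rudikov, Kashin and Oseledets deduce that $O(\alpha^{-2}\ln(1/\varepsilon))$ applications of $P$ reach accuracy $\varepsilon$. We determine how far this guarantee can be improved when $P$ is only known to satisfy that inequality and is accessed through matrix-vector products. The optimal number of products is
$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\sqrt{2\pi\alpha}}.$$
This holds for $\alpha\to0$, for $\alpha^{-1/2}\ln^2(1/\alpha)\ll\ln(1/\varepsilon)\le\frac12\ln N$, and for any entry bound $L/\sqrt N$ with $4/\sqrt\alpha\le L\le N^{o(1)}$. The lower bound covers all adaptive randomized algorithms, and a new deterministic algorithm attains it. We also show that, for small $\alpha$, the worst-case rate of their greedy algorithm has order $\alpha$ rather than $\alpha^2$. The matrices that attain these worst cases are specially constructed involutions, not cosine transforms.

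## 1 Introduction

A few large weights can use up the range of a low-bit quantizer. Kashin decomposition avoids this by writing a weight vector as $x=u+P^\top\hat v$, where $P$ is orthogonal and both factors have uniformly small entries. Merkulov et al. [2] applied it to language models. Every weight column has to be decomposed, so the number of applications of $P$ per vector is a basic measure of cost.

Cherniuk et al. [1] take $P$ to be a sign-randomized discrete cosine transform (DCT) and update the factors greedily on a fixed schedule. Their convergence proof uses two properties of $P$: it is an orthogonal involution, and it satisfies Kashin's inequality with a parameter $\alpha$. For their transform, $1/\alpha\asymp\log N(\log\log N)^6$. They prove that each block of four updates multiplies the squared residual by at most $1-\alpha^2/36$.

This leaves three questions. First, adaptive greedy selection achieves $1-\alpha$ per step [3], and it is unclear whether the fixed schedule really loses a factor $\alpha$. Second, an algorithm that is not greedy might be much faster. Third, neither paper gives a lower bound that says where improvement must stop.

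**Contributions.** We answer all three in the worst case over matrices satisfying the inequality.

- **A faster algorithm (Section 4).** Thresholded reflections followed by extrapolation reduce the residual by a factor $e^{-(1-o(1))\sqrt{2\pi\alpha}}$ per product, after a warm start whose cost depends only on $\alpha$ and on the desired precision of the exponent.
- **A matching lower bound (Section 5.1).** As $\alpha\to0$, no black-box algorithm improves the constant $\sqrt{2\pi}$. This remains true for involutions, with $N^{o(1)}$ products per round and entries as large as $N^{-1/2+o(1)}$.
- **The true rate of the alternating schedule (Sections 5.2 and 5.3).** We replace $\alpha^2/36$ by $\alpha/2$, and the entry bound $144\alpha^{-2}/\sqrt N$ by $4/\sqrt{\alpha N}$. Both are optimal up to constants for small $\alpha\ge1/N$. For the sign-randomized DCT itself, some input needs $\Omega(\log N)$ blocks.

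## 2 Related Work

The existence of flat decompositions goes back to Kashin [4]. Greedy algorithms were developed by Kashin and Romskii [5] and, for fast transforms, by Kashin, Oseledets and Rudikov [3]. As quoted in [1], the latter obtain $O(\alpha^{-1}\ln(1/\varepsilon))$ steps and entries $O(\alpha^{-1}/\sqrt N)$. Their value of $\alpha$ comes from Guédon et al. [6], whose selection theorem was recently refined by Burstein, Iosevich and Krause [7]. We take $\alpha$ as given.

The closest algorithmic work is that of Lyubarskii and Vershynin [8], who repeatedly truncate large coefficients. They assume an uncertainty principle for sparse vectors. If its contraction factor is bounded away from one, they need only $O(\ln(1/\varepsilon))$ products. Standard random transforms have this stronger property, and our lower bound shows that Kashin's inequality cannot replace it. Studer et al. [9] compute flat representations by convex optimization.

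The order $\alpha^{-1/2}\ln(1/\varepsilon)$ follows routinely from accelerated gradient descent [10], which we use as a warm start. The main new results are the lower bound and the exact constant.

Several tools are borrowed. Chebyshev lower bounds for linear equations are due to Nemirovsky [11], and Chewi et al. [12] reduce adaptive queries to Krylov spaces by rotational invariance. Generating Chebyshev polynomials with two reflections is familiar from quantum walks [13]. Our extrapolation step is of Anderson's type [14], and we treat outlying singular values as in the analysis of conjugate gradients [15].

## 3 Problem Setting

Write
$$\|x\|=\|x\|_2,\qquad |x|_1=\|x\|_1/\sqrt N,\qquad |x|_\infty=\sqrt N\|x\|_\infty.$$
Then $|x|_1\le\|x\|\le|x|_\infty$ and $|\langle x,y\rangle|\le|x|_1|y|_\infty$. Let $\mathcal K_N(\alpha)$ be the set of orthogonal matrices $P$ satisfying *Kashin's inequality*
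$$\mu(x):=\max(|x|_1,|Px|_1)\ge\sqrt\alpha\,\|x\|\qquad\text{for all }x\in\mathbb R^N.\tag{1}$$
Our $\alpha$ is the quantity $\alpha(N)$ of [1].

A pair $(u,\hat v)$ has *level* $\max(|u|_\infty,|\hat v|_\infty)$ and *residual* $r=x-u-P^\top\hat v$. A *black-box algorithm* receives $x$ and the parameters, and learns about $P$ only by requesting products $Pq$ or $P^\top q$. It may be adaptive and randomized, and its other computations are unrestricted.

Let $\mathsf C(N,\alpha,L,\varepsilon)$ be the least number of products with which such an algorithm achieves level at most $L$ and $\|r\|\le\varepsilon$. It must succeed with probability at least $1/2$ for every $P\in\mathcal K_N(\alpha)$ and every $\|x\|\le1$.

**Theorem 1.** *Let $N\to\infty$, $\alpha\to0$ and $4/\sqrt\alpha\le L\le N^{o(1)}$. Let $\varepsilon\ge0$ be such that $\Lambda:=\ln\min(1/\varepsilon,\sqrt N)\to\infty$. Then $\mathsf C(N,\alpha,L,\varepsilon)\asymp\Lambda/\sqrt\alpha$. If also $\alpha^{-1/2}\ln^2(1/\alpha)=o(\Lambda)$, then*
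$$\mathsf C(N,\alpha,L,\varepsilon)=(1+o(1))\frac{\Lambda}{\sqrt{2\pi\alpha}}.$$

The last condition holds for $\varepsilon=0$ and the value $\alpha(N)$ used in [1]. An exact decomposition then costs $(1+o(1))\ln N/\sqrt{8\pi\alpha}$ products. Theorem 1 is deduced in Appendix C from the next two sections.

## 4 The Reflection Algorithm with Growing Thresholds

Throughout this section $P\in\mathcal K_N(\alpha)$ and $0<\alpha\le1/4$.

### 4.1 Background

**Lemma 1 (warm start).** *For $\|x\|\le1$ and $0<\varepsilon<1$, a deterministic algorithm achieves level at most $2/\sqrt\alpha$ and $\|r\|\le\varepsilon$ with at most $14\alpha^{-1/2}\lceil\log_2(1/\varepsilon)\rceil$ products.*

The sharp constant comes from the singular values of small submatrices. Fix $0<\zeta\le1/4$ and put
$$D=\lceil\pi/\zeta^2\rceil,\qquad\omega=(1-\zeta)^4\pi\alpha,\qquad\gamma=\sqrt{2\omega}.$$

**Lemma 2.** *Consider a submatrix of $P$ with at most $\zeta^2\alpha N$ rows and at most $\zeta^2\alpha N$ columns. All its singular values are at most $1-\alpha$, and fewer than $D$ of them exceed $1-\omega$.*

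### 4.2 Proposed Algorithm

Let $B=2\alpha^{-D}$, let $n$ be the least integer with $e^{2\zeta\gamma n}\ge2Be^{2D\gamma}$, and set
$$M=8n(n+1)Be^{2\gamma n},\qquad A=M^{2n+2}.$$
Then $n>D$, and both $\gamma n$ and $\ln M$ are $O_\zeta(\ln(1/\alpha))$. Hence
$$n=O_\zeta\big(\alpha^{-1/2}\ln(1/\alpha)\big),\qquad\ln A=O_\zeta\big(\alpha^{-1/2}\ln^2(1/\alpha)\big).\tag{2}$$
Let $I_S$ denote the projection onto the coordinates in $S$. Put $O_j=I$ for even $j$ and $O_j=P$ for odd $j$.

**Algorithm 1 (one phase).**

*Input:* a residual $r\ne0$. *Output:* a new residual $r'$ and updated factors.

1. Set $z_0=r$ and $S_{-2}=S_{-1}=\emptyset$.
2. For $j=0,\dots,2n$:
   - set $S_j=S_{j-2}\cup\{i:|(O_jz_j)_i|>M^{j+1}\|r\|/\sqrt N\}$;
   - set $b_j=O_j^\top(I-I_{S_j})O_jz_j$;
   - if $j$ is even, store $g_{j/2}=z_j-b_j$;
   - set $z_{j+1}=z_j-b_j$ if $j=0$, and $z_{j+1}=z_j-2b_j$ otherwise.
3. Choose $r'=\sum_{k=0}^n\lambda_kg_k$ of least norm subject to $\sum_k\lambda_k=1$ and $|\lambda_k|\le B$.
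4. Expand $r-r'$ in the vectors $b_j$ using step 2. Add the even terms to $u$, and add the odd terms, multiplied by $P$, to $\hat v$.

Each odd step uses two products, and $Pb_j$ is obtained along the way. A phase therefore uses $2n$ products.

### 4.3 Convergence Analysis

**Proposition 1.** *One phase gives $\|r'\|\le e^{-2(1-\zeta)\gamma n}\|r\|$ and increases the level by at most $A\|r\|$.*

**Theorem 2.** *Let $\eta>0$, $0<\alpha\le1/4$ and $0<\varepsilon<1$. For every $P\in\mathcal K_N(\alpha)$ and $\|x\|\le1$, a deterministic algorithm achieves level at most $3/\sqrt\alpha$ and $\|r\|\le\varepsilon$ with at most*
$$(1+\eta)\frac{\ln(1/\varepsilon)}{\sqrt{2\pi\alpha}}+C_\eta\,\alpha^{-1}\ln^2(1/\alpha)$$
*products.*

**Proof sketch.** The thresholds grow so quickly that the coordinates selected late carry almost no mass at earlier steps. A phase therefore behaves as if its final coordinate sets had been known from the start. With fixed sets, the vectors $g_k$ are Chebyshev polynomials of one submatrix applied to the large part of $r$. Lemma 2 supplies a polynomial that equals one at $1$ and is small on the singular values of that submatrix. The warm start makes the residual small enough to absorb the factor $A$. Full proofs are in Appendices A and B.

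## 5 Lower Bounds

### 5.1 All Black-Box Algorithms

Here an algorithm may request up to $m$ products simultaneously in each round.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $\alpha_\eta,C_\eta>0$ with the following property. Let $0<\alpha\le\alpha_\eta$, $m,t\ge1$ and $N\ge C_\eta m(t+1)^3$. Take any black-box algorithm that uses $t$ rounds and outputs a pair of level at most $L$. There are an involution $P\in\mathcal K_N(\alpha)$ and a unit vector $x$ on which, with probability at least $3/4$,*
$$\|r\|\ge\frac12\exp\big(-(1+\eta)\sqrt{2\pi\alpha}\,(t+1)\big)-20L\sqrt{\frac{m(t+1)^3}{N}}.$$

**Proof sketch.** The input lives on a small set of coordinates, where bounded factors have negligible mass. The corresponding submatrix of $P$ has its eigenvalues at Chebyshev nodes reaching up to about $1-\pi\alpha$. We make the $+1$ eigenspace of $P$ low-dimensional, so that its vectors have nearly the Gaussian ratio $\sqrt{2/\pi}$ between the two norms on the remaining coordinates. This gives (1) with the sharp constant. A random rotation then confines any algorithm to polynomials of degree $t+1$, up to noise that does not help it. The full proof is in Appendix C.

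### 5.2 The Greedy Algorithm with Alternating Updates

A block of the algorithm of [1] starts from the current residual $\rho_0$. With $(G_1,G_2,G_3,G_4)=(I,I,P,P)$, it computes
$$c_j=|G_j\rho_{j-1}|_1,\qquad w_j=\frac{G_j^\top\operatorname{sign}(G_j\rho_{j-1})}{\sqrt N},\qquad\rho_j=\rho_{j-1}-c_jw_j.$$
Signs take values $\pm1$, with ties broken arbitrarily. The first two updates are added to $u$ and the last two to $P^\top\hat v$. Let $r_k$ be the residual after $k$ blocks.

**Theorem 4.**

*(a) For every $P\in\mathcal K_N(\alpha)$ and $\|x\|\le1$, we have $\|r_k\|\le(1-\alpha/2)^{k/2}$, and the level never exceeds $4/\sqrt\alpha$.*

*(b) There are absolute constants $c,C,\alpha_0>0$ such that, whenever $1/N\le\alpha\le\alpha_0$, some involution $P\in\mathcal K_N(\alpha)$ and some unit input give $\|r_k\|\ge(1-C\alpha)^k$ for all $k$. Every decomposition of this input with $\|r\|\le1/2$ has level at least $c/\sqrt\alpha$.*

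The proof is in Appendix D. For the DCT, part (a) lowers the level bound of [1] from $O((\log N)^2(\log\log N)^{12})$ to $O(\sqrt{\log N}(\log\log N)^3)$ without changing the algorithm.

### 5.3 The Sign-Randomized DCT

Two simple obstructions apply to the transform of [1] itself. They use the standard concentration of Fejér kernels, in the spirit of Bourgain's observation reported in [6].

**Proposition 2.** *Let $P$ be the sign-randomized DCT with independent uniform signs. With probability $1-o(1)$, both of the following hold for an absolute constant $C$.*

*(a) On some unit input, the algorithm of [1] has $\|r_k\|\ge1-C\sqrt{k/\log N}$ for all $k$.*

*(b) For some unit input, every pair whose factors take at most $\ell$ distinct values each satisfies*
$$\|r\|\ge1-C(\|u\|+\|\hat v\|)\sqrt{\ell/\log\log N}.$$

Thus the rate in Theorem 4(a) is optimal for the DCT up to powers of $\log\log N$. By (b), as $N\to\infty$ no algorithm can guarantee accurate four-valued factors of bounded norm for all inputs. The proof is in Appendix E.

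## 6 Conclusion

Under Kashin's inequality with small $\alpha$, the exponent $\alpha^2$ of [1] improves to order $\alpha$ for the same algorithm, and no further. Over all black-box algorithms, the optimal exponent per product is $(1+o(1))\sqrt{2\pi\alpha}$ in the range of Theorem 1.

**Limitations.** Theorem 3 is a worst-case statement over $\mathcal K_N(\alpha)$. It does not exclude faster methods that use more information about a particular transform, as in [8]. We work in exact arithmetic and make no claim that Algorithm 1 is faster at practical dimensions. Proposition 2 concerns adversarial inputs and does not contradict the four peaks observed on trained weights.

**Future work.** The exact exponent for fixed $\alpha$ remains open. So does the leading constant at moderate accuracies, where the warm start dominates our upper bound.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The compact convex set $\{u+P^\top\hat v:|u|_\infty+|\hat v|_\infty\le1\}$ has support function $\mu$. By (1), it contains the ball of radius $\sqrt\alpha$. So $x$ has an exact decomposition with $|u|_\infty+|\hat v|_\infty\le\|x\|/\sqrt\alpha$.

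We use [10, Theorem 4.4]. For a convex function $f$ with $2$-Lipschitz gradient, $k$ accelerated projected gradient steps from $z_0$ give a feasible point with $f-f(z^*)\le4\|z_0-z^*\|^2/(k+1)^2$. Here $z^*$ is any constrained minimizer.

Apply this from the origin to $f=\frac12\|x-u-P^\top\hat v\|^2$ on the box of level $\|x\|/\sqrt\alpha$. It gives
$$\|r\|^2\le\frac{8\|x\|^2}{\alpha(k+1)^2}.$$
Taking $k=\lceil6/\sqrt\alpha\rceil$ halves the residual with $2k+1\le14/\sqrt\alpha$ products. Repeat on successive residuals. The levels sum to at most $2/\sqrt\alpha$. ∎

**Proof of Lemma 2.** Let $S$ be the columns and $S'$ the rows. Put $Q_0=I_S$ and $Q_1=P^\top I_{S'}P$. The singular value decomposition gives $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal systems $(a_i)$ in $\operatorname{ran}Q_0$ and $(a_i')$ in $\operatorname{ran}Q_1$, with $Q_0a_i'=\sigma_ia_i$ and $Q_1a_i=\sigma_ia_i'$.

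The vectors $(a_i+a_i')/\sqrt{2+2\sigma_i}$ are orthonormal. Their images under $Q_0$ and $Q_1$ are $\sqrt{(1+\sigma_i)/2}$ times $a_i$ and $a_i'$ respectively. Let $Y$ be the span of the first $k$ of them. On $Y$, the maps $A_0=I-I_S$ and $A_1=(I-I_{S'})P$ therefore have norm at most
$$\nu=\sqrt{(1-\sigma_k)/2}.$$
By Cauchy–Schwarz, $|I_Sy|_1$ and $|I_{S'}Py|_1$ are at most $\zeta\sqrt\alpha\|y\|$. Hence (1) gives
$$\max(|A_0y|_1,|A_1y|_1)\ge(1-\zeta)\sqrt\alpha\,\|y\|.\tag{3}$$
For $k=1$ this yields $1-\sigma_1=2\nu^2\ge2(1-\zeta)^2\alpha\ge\alpha$.

If there are at least $D$ singular values, take $k=D$. Let $y$ be a standard Gaussian vector in $Y$, and put $X_j=|A_jy|_1$. Cauchy–Schwarz over the rows gives
$$\mathbb EX_j\le\sqrt{2/\pi}\,\|A_j|_Y\|_{\rm HS}\le\nu\sqrt{2D/\pi}.$$
Each $X_j$ is a $\nu$-Lipschitz function of $y$, so $\operatorname{Var}X_j\le\nu^2$ by the Gaussian Poincaré inequality. Also,
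$$\max_jX_j\le\max_j\mathbb EX_j+\Big(\sum_j(X_j-\mathbb EX_j)^2\Big)^{1/2}.$$
Taking $L^2$ norms in (3), we obtain
$$(1-\zeta)\sqrt{\alpha D}\le\nu\sqrt{2D/\pi}+\nu\sqrt2\le(1+\zeta)\,\nu\sqrt{2D/\pi}.$$
Thus $1-\sigma_D=2\nu^2\ge(1-\zeta)^4\pi\alpha$. ∎

## B Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** By homogeneity, assume $\|r\|=1$. Put $\Pi_j=O_j^\top I_{S_j}O_j$. Then
$$z_1=\Pi_0r,\qquad z_{j+1}=(2\Pi_j-I)z_j\quad(j\ge1),\qquad g_k=\Pi_{2k}z_{2k}.$$
In particular $\|z_j\|\le1$, so step $j$ selects at most $NM^{-2j-2}$ new coordinates. The final sets $S_{2n}$ and $S_{2n-1}$ have size at most $2N/M^2$. This is at most $\zeta^2\alpha N$, because $M\ge DB\ge2/(\zeta^2\alpha)$.

*Comparison with fixed sets.* Let $Q_0=\Pi_{2n}$ and $Q_1=\Pi_{2n-1}$. The entries of $O_jz_j$ outside $S_j$ are at most $M^{j+1}/\sqrt N$ in absolute value. Counting the coordinates selected at steps $j+2,j+4,\dots$ gives
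$$\|(Q_{j\bmod2}-\Pi_j)z_j\|^2\le\sum_{i\ge1}M^{-4i}\le M^{-2}.$$
Let $\bar g_k$ be the vectors obtained when every $\Pi_j$ is replaced by $Q_{j\bmod2}$. Projections and reflections are nonexpansive, so the errors add. Each projection contributes at most $1/M$ and each reflection at most $2/M$. Therefore
$$\|g_k-\bar g_k\|\le4n/M\qquad(0\le k\le n).\tag{4}$$

*Chebyshev structure.* Put $J_i=2Q_i-I$ and $U=J_1J_0$, so that $\bar g_k=Q_0U^kQ_0r$. Since $J_0UJ_0=U^{-1}$, we have $Q_0U^kQ_0=Q_0U^{-k}Q_0$, and $U+U^{-1}$ commutes with $Q_0$. On $\operatorname{ran}Q_0$,
$$\tfrac12(U+U^{-1})=2\Sigma^2-I,\qquad\text{where }\Sigma=(Q_0Q_1Q_0)^{1/2}.$$
Writing $T_k$ for the Chebyshev polynomials, we get
$$\bar g_k=T_k(2\Sigma^2-I)Q_0r=T_{2k}(\Sigma)Q_0r.$$
The nonzero eigenvalues $\sigma_i$ of $\Sigma$ are singular values of a submatrix covered by Lemma 2.

*A good polynomial.* Define
$$p(\sigma)=\frac{T_{2n-2D}(\sigma/(1-\omega))}{T_{2n-2D}(1/(1-\omega))}\prod_{\sigma_i>1-\omega}\frac{\sigma^2-\sigma_i^2}{1-\sigma_i^2}.$$
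This polynomial is even, has degree at most $2n$, and satisfies $p(1)=1$. Since $1-\sigma_i^2\ge\alpha$, we have $|p|\le\alpha^{-D}$ on $[-1,1]$. The coefficients in $p=\sum_{k\le n}\lambda_kT_{2k}$ are the cosine coefficients of $p(\cos\theta)$. They therefore satisfy $|\lambda_k|\le B$ and $\sum\lambda_k=1$, and are admissible in step 3.

Next, $\cosh\gamma\le e^{\omega}\le1/(1-\omega)$, so the Chebyshev denominator is at least $\frac12e^{(2n-2D)\gamma}$. As $p$ vanishes at the eigenvalues above $1-\omega$, it follows that $|p|\le Be^{-(2n-2D)\gamma}$ on the spectrum of $\Sigma$. By (4) and the definitions of $n$ and $M$,
$$\|r'\|\le Be^{-(2n-2D)\gamma}+\frac{4n(n+1)B}{M}\le e^{-2(1-\zeta)\gamma n}.$$

*Level.* We have $r-g_0=b_0$ and, for $k\ge1$,
$$r-g_k=b_0+2(b_1+\dots+b_{2k-1})+b_{2k}.$$
Moreover $|O_jb_j|_\infty\le M^{j+1}$. Since $r-r'=\sum_k\lambda_k(r-g_k)$, the level increases by at most
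$$2(n+1)B\sum_{j\le2n}M^{j+1}\le4(n+1)BM^{2n+1}\le A.\qquad∎$$

**Proof of Theorem 2.** Choose $\zeta\le1/4$ with $(1-\zeta)^{-3}\le1+\eta$. Use Lemma 1 to reach residual norm $1/A$, then run phases until $\|r\|\le\varepsilon$.

Each phase at least halves the residual, because $e^{-2(1-\zeta)\gamma n}\le e^{-2\zeta\gamma n}\le1/2$. All phases together therefore add at most $2\le1/\sqrt\alpha$ to the level. The number of products is at most
$$14\alpha^{-1/2}\lceil\log_2A\rceil+2n+\frac{\ln(1/\varepsilon)}{(1-\zeta)^3\sqrt{2\pi\alpha}}.$$
Now apply (2). ∎

## C Proofs of Theorems 3 and 1

We use two classical facts about a uniformly random subspace of $\mathbb R^{N'}$ of prescribed dimension. Each holds with probability tending to one as $N'\to\infty$.

- **(D)** [16] For every $\zeta>0$ there is $\delta_0>0$ such that, if the dimension is at most $\delta_0N'$, then $\|y\|_1\ge(1-\zeta)\sqrt{2N'/\pi}\,\|y\|$ throughout the subspace.
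- **(K)** [4] For every $\delta>0$ there is $c_\delta>0$ such that, if the codimension is at least $\delta N'$, then $\|y\|_1\ge c_\delta\sqrt{N'}\,\|y\|$ throughout the subspace.

For an orthogonal involution $P$, write $y_\pm=(y\pm Py)/2$. These vectors lie in the two eigenspaces, and
$$\|y\|^2=\|y_+\|^2+\|y_-\|^2,\qquad|y_\pm|_1\le\mu(y).\tag{5}$$

**Proof of Theorem 3.** The parameters below are independent of those in Section 4.

*Step 1: nodes and weights.* Put $d=t+1$ and $\omega=(1+\eta)\pi\alpha$. Let $\delta\le\eta/4$ be a small positive constant, to be fixed in Step 3. Take $\alpha_\eta$ small enough that $\delta+\omega\le\eta$.

Let $\sigma_0>\dots>\sigma_d$ be the extremal points of the degree-$d$ Chebyshev polynomial of the interval $[-1+\delta,1-\omega]$. Its value at $\sigma_i$ is $(-1)^i$, and its value at $1$ is $\Gamma=\cosh(d\gamma)$, where
$$\cosh\gamma=1+\frac{2\omega}{2-\delta-\omega}.$$
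From $\cosh\gamma\ge1+\gamma^2/2$ we get $\gamma\le(1+\eta)\sqrt{2\pi\alpha}$.

Let $l_i$ be the Lagrange polynomials of these nodes. The sign of $l_i(1)$ is $(-1)^i$, so $\sum_i|l_i(1)|=\Gamma$. Put $\pi_i=|l_i(1)|/\Gamma$. Interpolation and Cauchy–Schwarz give
$$\sum_i\pi_i\,p(\sigma_i)^2\ge\Gamma^{-2}\qquad\text{whenever }\deg p\le d\text{ and }p(1)=1.\tag{6}$$

*Step 2: the instance.* Put $n=64md^2$ and $s=n(d+1)\le96md^3$. For large $C_\eta$ we have $s\le\delta N$. Let $E$ be the span of the first $s$ coordinate vectors, labelled $e_{ik}$ with $0\le i\le d$ and $1\le k\le n$. Let $Q$ be the projection onto $E$.

In $E^\perp$ choose orthonormal vectors $f_{ik}$, with span $F$, and a subspace $G\perp F$ of dimension $\lceil\delta N\rceil$. Let $\bar P$ act on each plane $(e_{ik},f_{ik})$ by
$$\begin{pmatrix}\sigma_i&\sqrt{1-\sigma_i^2}\\ \sqrt{1-\sigma_i^2}&-\sigma_i\end{pmatrix},$$
by $I$ on $G$, and by $-I$ on $(E\oplus F\oplus G)^\perp$. Put $\bar x=\sum_i\sqrt{\pi_i}\,e_{i1}$.

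Draw $R$ from Haar measure on $O(E)\times O(E^\perp)$. The instance is
$$P=R\bar PR^\top,\qquad x=R\bar x.$$

*Step 3: Kashin's inequality.* In each plane, the unit eigenvector with eigenvalue $\pm1$ has squared $f_{ik}$-coordinate $(1\mp\sigma_i)/2$. Hence, for every $y$,
$$(I-Q)y_+\in R(F\oplus G),\qquad\|(I-Q)y_+\|^2\ge\tfrac\omega2\|y_+\|^2,$$
$$(I-Q)y_-\in R(E^\perp\cap G^\perp),\qquad\|(I-Q)y_-\|^2\ge\tfrac\delta2\|y_-\|^2.$$
Both subspaces are uniformly distributed in the coordinate space $E^\perp$, whose dimension is $N'\ge(1-\delta)N$. The first has dimension at most $4\delta N'$. The second has codimension at least $\delta N'$.

Choose $\delta=\delta(\eta)$ small and then $C_\eta$ large. By (D) and (K), with probability at least $7/8$, every $y$ satisfies
$$|y_+|_1^2\ge\frac{2/\pi}{1+\eta/2}\cdot\frac\omega2\|y_+\|^2,\qquad|y_-|_1^2\ge c_\eta\|y_-\|^2,$$
where $c_\eta>0$ depends only on $\eta$. By (5),
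$$\|y\|^2\le\Big(\frac{1+\eta/2}{(1+\eta)\alpha}+\frac1{c_\eta}\Big)\mu(y)^2\le\frac{\mu(y)^2}{\alpha}$$
once $\alpha_\eta$ is small enough. On this event $P\in\mathcal K_N(\alpha)$.

*Step 4: reduction to polynomials.* Let $\mathcal P_j$ be the span of all words in $Q$ and $\bar P$ that contain at most $j$ factors $\bar P$, including the empty word. It is spanned by alternating words in the involutions $2Q-I$ and $\bar P$, so $\dim\mathcal P_j\le4j+2$.

We claim that the run can be coupled with independent standard Gaussian vectors $h_1,\dots,h_{mt+1}\in\mathbb R^N$ so that
$$R^\top\hat v\in\mathcal P_t\bar x+\sum_l\mathcal P_th_l.\tag{7}$$

Fix the algorithm's random choices and reveal $R$ gradually. Maintain a $Q$-invariant subspace $W$ on which $R$ is known, starting from $W=\operatorname{span}(\bar x)$. Conditionally on the past, $R$ is uniform among the block-orthogonal maps with this restriction.

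To determine $R^\top q$ for a query $q$, consider each block $Z\in\{E,E^\perp\}$. Take the component of $q$ in $Z\cap(RW)^\perp$. If it is nonzero, its preimage has a uniform direction in $Z\cap W^\perp$, independently for the two blocks. Generate these directions by projecting one fresh vector $h_l$ onto the two spaces, and add them to $W$. They lie in $W+\mathcal P_0h_l$, and afterwards $R^\top q\in W$.

Do this for all queries of the round. Then, for each query, reveal $R$ on the two block components of $\bar PR^\top q$ and add these components to $W$. This determines the answers $R\bar PR^\top q$.

By induction, $W\subset\mathcal P_j\bar x+\sum_l\mathcal P_jh_l$ after $j$ rounds. One more Gaussian vector determines $R^\top\hat v$, which proves (7).

*Step 5: the Gaussian terms.* Let
$$H=\sum_lQ\bar P(I-Q)\mathcal P_th_l,$$
and let $\Pi_H$ be the projection onto $H$. We have $\dim H\le4md^2$.

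Permuting the index $k$ simultaneously in $e_{ik}$ and $f_{ik}$ commutes with $Q$ and $\bar P$, so it preserves the law of $H$. Consequently
$$\mathbb E\sum_i\|\Pi_He_{i1}\|^2\le\frac{4md^2}{n}=\frac1{16}.$$
By Markov's inequality, the sum is at most $1/2$ with probability at least $7/8$. On that event,
$$\operatorname{dist}(y,H)\ge\|y\|/\sqrt2\qquad\text{for all }y\in\operatorname{span}(e_{01},\dots,e_{d1}).\tag{8}$$

*Step 6: the residual.* Every vector of $\mathcal P_t\bar x$ has the form
$$\sum_i\sqrt{\pi_i}\Big(a(\sigma_i)e_{i1}+\sqrt{1-\sigma_i^2}\,b(\sigma_i)f_{i1}\Big),\qquad\deg a\le t,\quad\deg b\le t-1.$$
Indeed, $\bar x$ corresponds to $(a,b)=(1,0)$. The map $Q$ sends $(a,b)$ to $(a,0)$, and $\bar P$ sends it to $(\sigma a+(1-\sigma^2)b,\ a-\sigma b)$.

It follows from (7) that
$$\bar x-Q\bar P(I-Q)R^\top\hat v\in\sum_i\sqrt{\pi_i}\,p(\sigma_i)e_{i1}+H,\qquad p(\sigma)=1-(1-\sigma^2)b(\sigma).$$
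Here $\deg p\le d$ and $p(1)=1$. Since $R$ commutes with $Q$, (6) and (8) give
$$\|x-QP(I-Q)\hat v\|\ge\frac1{\sqrt2\,\Gamma}\ge\tfrac12e^{-d\gamma}.$$
On the other hand,
$$x-QP(I-Q)\hat v=Qr+Qu+QPQ\hat v,$$
and each of the last two terms has norm at most $L\sqrt{s/N}$. Since $2\sqrt s\le20\sqrt{md^3}$, the stated bound on $\|r\|$ follows.

The events of Steps 3 and 5 hold together with probability at least $3/4$. Averaging over $R$ gives a fixed instance with $P\in\mathcal K_N(\alpha)$ on which the bound holds with probability at least $3/4$. ∎

**Proof of Theorem 1.** For the upper bounds, apply Lemma 1 or Theorem 2 with accuracy $e^{-\Lambda}$. If $\varepsilon<N^{-1/2}$, add the remaining residual to $u$. This makes the decomposition exact and raises the level by at most one. Under the last hypothesis of the theorem, the additive term in Theorem 2 is $o(\Lambda/\sqrt\alpha)$ for each fixed $\eta$.

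For the lower bound, we may assume that the output always has level at most $L$, by replacing any other output with zero. Fix $\eta$ and take
$$t+1=\Big\lfloor\frac{(1-\eta)\Lambda}{(1+\eta)\sqrt{2\pi\alpha}}\Big\rfloor=N^{o(1)}.$$
For any $m=N^{o(1)}$, Theorem 3 gives
$$\|r\|\ge\tfrac12e^{-(1-\eta)\Lambda}-N^{-1/2+o(1)}$$
with probability at least $3/4$. The first term is at least $\frac12N^{-(1-\eta)/2}$, so it dominates the second. Since $\Lambda\to\infty$, the right side eventually exceeds $e^{-\Lambda}\ge\varepsilon$. Letting $\eta\to0$ completes the proof. ∎

## D Proof of Theorem 4

Each $w_j$ is a unit vector with $\langle\rho_{j-1},w_j\rangle=c_j$. Hence
$$\Delta:=\|\rho_0\|^2-\|\rho_4\|^2=\sum_jc_j^2.$$

**(a)** We have $c_2=|\rho_1|_1$ and $c_3\ge|P\rho_1|_1-c_2$. So $c_2+c_3\ge\mu(\rho_1)\ge\sqrt\alpha\|\rho_1\|$, and
$$\Delta\ge c_1^2+\tfrac\alpha2\|\rho_1\|^2\ge\tfrac\alpha2\|\rho_0\|^2.$$
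This proves the rate. A block raises the level by at most
$$\max(c_1+c_2,c_3+c_4)\le\sqrt{2\Delta}\le\frac{2\Delta}{\sqrt\alpha\|\rho_0\|}\le\frac4{\sqrt\alpha}\big(\|\rho_0\|-\|\rho_4\|\big),$$
and these bounds telescope.

**(b)** *Construction.* If $\alpha_0$ is small, then $N$ is large. Split a random orthonormal basis of $e_1^\perp$ into one vector $f$ and two nearly equal groups, spanning $V_+$ and $V_-$. By (K), we can fix the basis so that $|y|_1\ge2\kappa\|y\|$ on both spaces $V_\pm\oplus\operatorname{span}(f)$, for an absolute constant $\kappa>0$.

Choose $\phi\in(0,\pi/4]$ with $\sin\phi=\sqrt{\alpha/2}/\kappa$, and put $z=\cos\phi\,e_1+\sin\phi\,f$. Let $P$ equal $I$ on $V_+\oplus\operatorname{span}(z)$ and $-I$ on the orthogonal complement. Discarding the first coordinate gives
$$|y_+|_1\ge2\kappa\sin\phi\,\|y_+\|,\qquad|y_-|_1\ge2\kappa\cos\phi\,\|y_-\|.$$
By (5), $P\in\mathcal K_N(\alpha)$. If $y\perp z$, then $y_+\in V_+$, and (5) gives $\mu(y)\ge\kappa\|y\|$. Finally,
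$$a:=\mu(z)=|z|_1\le N^{-1/2}+\sin\phi=O(\sqrt\alpha).$$

Take $x=z$. A decomposition of level $L$ with $\|r\|\le1/2$ satisfies $\frac12\le\langle z,u+P\hat v\rangle\le2aL$. This proves the claim about the level.

*Dynamics.* Write the residuals before and after a block as $\xi z+y$ and $\xi'z+y'$, with $y,y'\perp z$ and $\xi>0$. Since $|\langle w_j,z\rangle|\le a$, we have $|\xi-\xi'|\le2a\sqrt\Delta$. Therefore
$$\xi^2-\xi'^2\le2\xi(\xi-\xi')\le4a\xi\sqrt\Delta\le\Delta/2+8a^2\xi^2,$$
which gives
$$\|y'\|^2\le\|y\|^2-\Delta/2+8a^2\xi^2.\tag{9}$$
Also, $\kappa\|y\|-a\xi\le\mu(\rho_0)\le c_1+c_2+c_3\le\sqrt{3\Delta}$. Thus $\kappa^2\|y\|^2\le6\Delta+2a^2\xi^2$, and
$$\|y'\|^2\le(1-\kappa^2/12)\|y\|^2+9a^2\xi^2.\tag{10}$$

Put $K=120/\kappa^2$ and suppose that $\|y\|^2\le Ka^2\xi^2$, as is true initially. By (9), $\Delta\le2(K+8)a^2\xi^2$, so $\xi'\ge(1-C\alpha)\xi$. By (10),
$$\|y'\|^2\le(K-1)a^2\xi^2\le Ka^2\xi'^2$$
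when $\alpha_0$ is small. The assumption therefore persists from block to block, and $\|r_k\|\ge(1-C\alpha)^k$ for every $k$. ∎

## E Proof of Proposition 2

Put $\theta_i=\pi(2i+1)/(2N)$ for $0\le i<N$. The vectors $(\cos j\theta_i)_i$ with $1\le j<N$ are orthogonal, have zero sum, and have squared norm $N/2$. The transform $P$ multiplies each by its random sign.

With probability $1-o(1)$, some $\lfloor\frac12\log_2N\rfloor$ consecutive signs in this range equal $+1$. Indeed, there are $\Omega(N/\log N)$ disjoint windows, and each succeeds with probability at least $N^{-1/2}$.

Let $J=\lfloor\log_2\log_2N\rfloor-3$. Inside the run choose disjoint intervals of lengths $2h-1$, for $h=2,4,\dots,2^J$, with centers $j_h$. Let
$$F_h(\theta)=\sum_{|j|<h}(1-|j|/h)e^{\mathrm ij\theta}\in[0,h]$$
be the Fejér kernel. The vector $(F_h(\theta_i)\cos j_h\theta_i)_i$ has all its frequencies in the corresponding interval. Its $\ell_1$ norm is at most $\sum_iF_h(\theta_i)=N$, and its squared norm is $\frac N2\sum_{|j|<h}(1-|j|/h)^2\ge Nh/3$. Normalizing gives orthonormal vectors $z_h$ with
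$$Pz_h=z_h,\qquad|z_h|_1\le\sqrt{3/h},\qquad|z_h|_\infty\le\sqrt{3h}.$$

**(a)** Take $x=z_h$ with $h=2^J\asymp\log N$. The squares of the first $4k$ greedy coefficients sum to at most one, so the coefficients sum to at most $2\sqrt k$. Hence
$$\|r_k\|\ge\langle r_k,z_h\rangle\ge1-2\sqrt{3k/h}.$$

**(b)** Take $x=J^{-1/2}\sum_hz_h$. If $\chi$ is the unit-norm indicator of a set of density $\delta$, then $|\chi|_1=\sqrt\delta$ and $|\chi|_\infty=1/\sqrt\delta$. Summing over dyadic $h$,
$$|\langle x,\chi\rangle|\le\sqrt{3/J}\sum_h\min\big(\sqrt{h\delta},\,1/\sqrt{h\delta}\big)\le12/\sqrt J.$$
A vector $u$ with at most $\ell$ values is an orthogonal combination of at most $\ell$ such indicators. So $|\langle x,u\rangle|\le12\sqrt{\ell/J}\,\|u\|$, and the same holds for $\hat v$. Since $Px=x$,
$$\|r\|\ge\langle r,x\rangle\ge1-12\sqrt{\ell/J}\,\big(\|u\|+\|\hat v\|\big).\qquad∎$$
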